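# Optimal designs with minimal support on compact sets: hardness of approximation up to the order of Carathéodory's bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the construction of a design with efficiency at least $1-\varepsilon$ and as few support points as possible, for a regression model with $p$ parameters. The regressors and $\varepsilon$ form the input, and running times are polynomial in the size of the model and in $\log(1/\varepsilon)$. Carathéodory's reduction gives at most $p(p+1)/2$ points, which is at most $(p+1)/2$ times the minimum. We show that this factor has the best possible order unless P = NP.

For polynomial regressors on $[-1,1]$ and any $\delta>0$, it is NP-hard to distinguish models for which $p$ points suffice from models that need $(1/4-\delta)p^2$ points. On $[-1,1]^2$, the $p$-point design can be taken exactly optimal. For a class of succinctly described linear splines, in which designs of D-efficiency $1-\varepsilon$ are still computable in polynomial time, it is NP-hard for every fixed $p\ge2$ to distinguish $p$ points from $p(p+1)/2$. The hardness results cover D-, A- and E-optimality and use exponentially small values of $\varepsilon$.

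## 1 Introduction and motivation

A nonsingular design for a single-response regression model with $p$ parameters has at least $p$ support points, and is called saturated when it has exactly $p$. At the other end, Carathéodory's theorem provides an optimal design with at most $p(p+1)/2$ points; see Pukelsheim (1993). When the optimal design is not unique, different optimal designs may lie far apart in this range. Since each support point is an experimental setting to be implemented, one would like to find the smallest design.

Pronzato and Zhigljavsky (2014) give an algorithm that constructs and certifies $\varepsilon$-optimal designs on a compact set. The first issue that they leave open is to obtain an algorithm whose output also has minimal support. This paper shows that, unless P = NP, no polynomial-time algorithm comes close to that goal. Earlier work on small supports falls into three groups.

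(i) *Structural results* identify models with saturated optimal designs; see de la Garza (1954), Yang (2010), Dette and Melas (2011) and, for several factors, Dette et al. (2020).

(ii) *Convex methods* solve the design problem by semidefinite programming (Papp, 2012; De Castro et al., 2019), compress a given design (Bos et al., 2020), or explore the polytope of optimal designs on a finite set (Harman et al., 2024). The general guarantees on the support are bounds of Carathéodory type.

(iii) *Hardness results* concern the best criterion value for a given number of observations taken from a finite list; see Welch (1982), Çivril and Magdon-Ismail (2009), Černý and Hladík (2012), Di Summa et al. (2015) and Bansal and Xu (2026). For sparse solutions of general linear systems, Amaldi and Kann (1998) and Foster et al. (2015) exclude approximation factors $2^{\log^{1-\delta}n}$, with $n$ the size of the system, under assumptions stronger than P ≠ NP.

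To our knowledge, these results leave open whether the minimal support can be approximated within, say, a factor $\sqrt p$. We prove that the best factor attainable in polynomial time is of order $p$, already for one design variable and polynomial regressors. For D-optimality it lies between $(1/4-o(1))p$ and $(p+1)/2$ for polynomial models, and it equals $(p+1)/2$ for a class of splines. In all these models the directional derivative can be maximized globally in polynomial time. The difficulty therefore lies in the reduction of the support alone.

The main construction exploits the continuum of design points. A positive measure on the circle with $t$ atoms is determined by its Fourier coefficients up to order $t$. Low-frequency conditions on a *sparse* design therefore control its exponentially high frequencies, and at those frequencies one can encode a Boolean formula. We build many copies of one measure, in such a way that a single sparse copy forces the formula to be satisfiable. These copies use almost all the entries of the information matrix, and they remain compatible with a saturated design.

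Three ingredients are borrowed. The encoding of formulas by roots of unity is due to Plaisted (1984). The uniqueness property of atomic measures goes back to Carathéodory (1911); see also de Castro and Gamboa (2012). Two arithmetic progressions of frequencies are used to generate quadratically many, as in nested arrays (Pal and Vaidyanathan, 2010) and in lower bounds for exact discretization (Dai et al., 2019).

Section 2 gives the notation and states the results. Section 3 treats polynomial models. Section 4 constructs the examples in which both extreme support sizes occur. Section 5 lists open questions. The standard algorithm behind the upper bound is recalled in the Appendix.

## 2 Notation and problem statement

Let $\mathscr X$ be compact and $f:\mathscr X\to\mathbb R^p$ continuous, with $p\ge2$ and $f(\mathscr X)$ spanning $\mathbb R^p$. A design is a probability measure $\xi$ on $\mathscr X$, with information matrix
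$$M(\xi)=\int f(x)f(x)^\top\,\xi(dx).$$
We write $m=p(p+1)/2$, $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm.

Fix a continuous, positively homogeneous criterion $\Phi$ on non-negative definite matrices such that
$$\lambda_{\min}(M)\le\Phi(M)\le{\det}^{1/p}M. \tag{1}$$
This includes D-, A- and E-optimality and all of Kiefer's criteria between them. The efficiency of $\xi$ is $\Phi[M(\xi)]/\max_{\xi'}\Phi[M(\xi')]$. Our object is
$$N(\varepsilon)=\min\{\#\operatorname{supp}\xi:\ \xi\text{ has efficiency at least }1-\varepsilon\},\qquad 0\le\varepsilon<1 .$$
One always has $p\le N(\varepsilon)\le m$.

All input numbers, including $\varepsilon$, are rationals written in binary. Polynomials are given by the list of all their coefficients, so degrees are bounded by the input size.

**Theorem 1.** *Let $\delta>0$. Given a polynomial map $f:[-1,1]\to\mathbb R^p$ and $\varepsilon>0$, it is NP-hard to distinguish between*
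$$N(\varepsilon)=p\qquad\text{and}\qquad N(\varepsilon)\ge(1/4-\delta)p^2 .$$

**Theorem 2.** *Let $\delta>0$. Given a polynomial map $f:[-1,1]^2\to\mathbb R^p$ and $\varepsilon>0$, it is NP-hard to distinguish between*
$$N(0)=p\qquad\text{and}\qquad N(\varepsilon)\ge(1/4-\delta)p^2 .$$
*This holds even if the optimal information matrix is known to be $I_p/p$.*

For the third result we allow many knots with a short description. A *knot group* is a set
$$\Big\{b+\sum_{i=1}^n k_ic_i:\ k\in\{0,1\}^n\Big\},\qquad c_i>\sum_{i'<i}c_{i'},$$
specified by the integers $b,c_1,\dots,c_n$, with $n\ge0$. Uniform grids correspond to $c_i=2^i$. A *spline model* is given by a list of knot groups with disjoint convex hulls and, for each group, a vector of rational functions without real poles which defines $f$ at its knots. The design space is the interval spanned by all the knots, and $f$ is affine between consecutive knots.

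**Theorem 3.** *Fix any $p\ge2$. Given a spline model with $p$ parameters and $\varepsilon>0$, it is NP-hard to distinguish between*
$$N(0)=p\qquad\text{and}\qquad N(\varepsilon)=p(p+1)/2 .$$
*This holds even if the optimal information matrix is known to be $I_p/p$.*

These statements should be compared with the following standard fact, proved in the Appendix.

**Proposition 1.** *For the three classes of models above, given $p$ rational points supporting a nonsingular design, one can compute in polynomial time a design with D-efficiency at least $1-\varepsilon$ and at most $m$ support points.*

Say that an algorithm has *factor* $\alpha(p)$ if it always returns a design with efficiency at least $1-\varepsilon$ and at most $\alpha(p)N(\varepsilon)$ points. Proposition 1 gives the factor $(p+1)/2$ for D-optimality. Counting the points in the output shows that, unless P = NP, no polynomial-time algorithm has factor $(1/4-\delta)p$ for polynomial models. For spline models, none has a factor smaller than $(p+1)/2$ at any single value of $p$.

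The following lemma lets us work with the information matrix instead of the criterion.

**Lemma 1.** *Let $M$ be non-negative definite, with $\operatorname{trace}M\le1$ and $p\,\Phi(M)\ge1-\varepsilon$, where $2p\varepsilon\le1$. Then $\operatorname{trace}M\ge1-\varepsilon$ and $\|M-I_p/p\|\le3\sqrt\varepsilon$.*

*Proof.* The first claim follows from (1) and the arithmetic–geometric mean inequality. The eigenvalues $\lambda_i$ of $pM$ satisfy
$$\sum_i(\sqrt{\lambda_i}-1)^2\le\sum_i(\lambda_i-1-\log\lambda_i)\le-p\log(1-\varepsilon)\le2p\varepsilon\le 1 .$$
Hence $|\lambda_i-1|\le3\sqrt{2p\varepsilon}\le3p\sqrt\varepsilon$. ∎

In particular, if $|f|\le1$ and some design has information matrix $I_p/p$, then the optimal designs are exactly those with this matrix.

## 3 Polynomial models

We first work on $p$ copies of the circle $\mathbb T=\mathbb R/2\pi\mathbb Z$. A *curve model* has design space $\{1,\dots,p\}\times\mathbb T$ and regressors $f(i,s)=F_i(s)$. Each curve $F_i:\mathbb T\to\mathbb R^p$ is a trigonometric polynomial with rational coefficients and $|F_i|\le1$.

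Consider a 3-CNF formula with three distinct variables in each clause. By adding unused variables and repeating clauses, we may assume that it has $w$ variables and $w$ clauses, where $w$ is odd and exceeds any prescribed constant.

**Proposition 2.** *From such a formula one can compute in polynomial time a curve model, with $w^{13}\le p\le w^{13}+2w^{12}$, and a rational $\tau\in(0,1/(2p)]$, such that:*

*(a) some design has information matrix $I_p/p$;*

*(b) if the formula is satisfiable, some design with $p$ points has information matrix $I_p/p$;*

*(c) if the formula is unsatisfiable, every design with $\|M(\xi)-I_p/p\|\le\tau$ has at least*
$$N_w=\binom w2\,(w^8-1)\,\frac{w^{16}+1}2=\Big(\frac14-O(1/w)\Big)p^2$$
*support points.*

We prove this in Sections 3.1–3.3 and transfer it to the interval and the square in Section 3.4. For a measure $\nu$ on $\mathbb T$, put $\hat\nu(k)=\int e^{\mathrm iks}\nu(ds)$. For a trigonometric polynomial $\varphi$, let $\|\varphi\|_A$ be the sum of the moduli of its Fourier coefficients.

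### 3.1 Construction of the curve model

**Step 0: the formula.** Let $r_1,\dots,r_w\le w^2$ be the first $w$ primes and $Q$ their product. An integer $y$ encodes the assignment in which variable $i$ is true if and only if $r_i$ divides $y$.

Let $R_j\le w^6$ be the product of the three primes of clause $j$, and put $n_j=Q/R_j$. Let $U_j$ be the set of residues modulo $R_j$ that satisfy clause $j$. Define
$$\psi_j(s)=\prod_{u\in U_j}\frac{|e^{\mathrm is}-e^{2\pi\mathrm iu/R_j}|^2}{4}.$$
Membership of $u$ in $U_j$ depends only on $\gcd(u,R_j)$. Thus $\prod_{u\in U_j}(X-e^{2\pi\mathrm iu/R_j})$ is a product of cyclotomic polynomials, and $\psi_j$ has rational coefficients. Also $0\le\psi_j\le1$, $\|\psi_j\|_A\le1$ and $\deg\psi_j\le R_j$.

If the formula is unsatisfiable, then
$$\sum_{j=1}^w\psi_j(n_js)\ge w^{-12w^6}\qquad\text{for all }s. \tag{2}$$
Indeed, let $y$ be an integer nearest to $Qs/(2\pi)$, and let $j$ be a clause violated by $y$. The angle $n_js$ is within $\pi/R_j$ of $2\pi y/R_j$, so it is at distance at least $\pi/R_j$ from every zero of $\psi_j$. Each factor of $\psi_j(n_js)$ is then at least $R_j^{-2}$.

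**Step 1: blocks and links.** For an odd perfect square $g$, let
$$c_g(s)=g^{-1/2}\,(\cos ks+\sin ks)_{|k|\le(g-1)/2}\in\mathbb R^g .$$
This is a unit vector. For $|k|\le(g-1)/2$, the function $e^{\mathrm iks}$ equals $\sqrt g\,b^\top c_g(s)$ for a constant complex unit vector $b$.

Define $t$ by $2t+1=w^{16}$. If $g,h$ are odd squares with $gh=2t+1$, every integer in $[-t,t]$ has the form $k_1+gk_2$ with $|k_1|\le(g-1)/2$ and $|k_2|\le(h-1)/2$. Consequently, every signed measure $\sigma$ satisfies
$$|\hat\sigma(k)|\le\sqrt{2t+1}\ \Big\|\int c_g(s)\,c_h(gs)^\top\sigma(ds)\Big\|,\qquad|k|\le t. \tag{3}$$

A *block* is a set of coordinates, divided into *main* and *auxiliary* ones. Different blocks are disjoint. A *link* of type $(K,g,h)$ is attached to two distinct blocks, the first with $g$ main coordinates and the second with at least $(K-1)h$. It supplies $K$ unit vectors:

- $a_0(s)=c_g(s)$, placed in the main coordinates of the first block;
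- $a_i(s)=c_h(gs)$, placed in the $i$-th group of $h$ main coordinates of the second block, for $1\le i<K$.

We use two kinds of links, both with $gh=2t+1$.

*Large links.* Take $w$ blocks with $w^{12}$ main coordinates each. To each of the $\binom w2$ pairs, ordered arbitrarily, attach one link of type $(w^8,w^{12},w^4)$.

*Small links.* These have type $(w^2,w^8,w^8)$. Each has two blocks of its own, with $w^8$ and $(w^2-1)w^8$ main coordinates. There is a *root* link $\ell_0$, and for each clause $j$ a chain $\ell_{j,1},\dots,\ell_{j,w-3}$. We put $\ell_{j,0}=\ell_0$.

Every link $\ell$ has a multiplier $n(\ell)$. It equals $1$ for the root and for the large links. For $\ell_{j,i}$ it is the product of the first $i$ primes dividing $n_j$, so that $n(\ell_{j,w-3})=n_j$.

**Step 2: orthogonalization.** Vectors supplied to one block by different links need not be orthogonal. We correct this without losing their dependence on $s$. For an integer $L$ to be fixed in Section 3.3, put
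$$\eta=\frac{2^{1-L}}{1+4^{-L}},\qquad\gamma=\sqrt{1-\eta^2}=\frac{1-4^{-L}}{1+4^{-L}},\qquad\tau=\eta^3 .$$

Let $a^{(1)},\dots,a^{(q)}$ be all the vectors supplied to a block $E$. Give $E$ exactly $q$ auxiliary coordinates, with basis vectors $e_1,\dots,e_q$. On the coordinates of $E$, define
$$G_i(s)=I+\eta\,\big(a^{(i)}e_i^\top-e_ia^{(i)\top}\big)-(1-\gamma)\big(a^{(i)}a^{(i)\top}+e_ie_i^\top\big),\qquad O_E(s)=G_1(s)\cdots G_q(s).$$
The matrix $G_i$ is a rotation in the plane of $e_i$ and $a^{(i)}(s)$. It fixes the other auxiliary basis vectors, and $\|G_i-I\|\le2\eta$. Therefore
$$O_E(s)e_i=\gamma e_i+\eta\,G_1\cdots G_{i-1}a^{(i)}(s),$$
and
$$\big|\text{main part of }O_E(s)e_i-\eta\,a^{(i)}(s)\big|\le2q\eta^2 . \tag{4}$$
We call $O_E(s)e_i$ the *lift* of $a^{(i)}(s)$. The other columns of $O_E(s)$ are the *filler curves* of $E$.

**Step 3: ports.** Consider a link of type $(K,g,h)$, and let $u_0,\dots,u_{K-1}$ be the lifts of its vectors. Let $H$ be the reflection of $\mathbb R^K$ that exchanges the first basis vector with $K^{-1/2}(1,\dots,1)$. Since $K$ is a square, $H$ is a rational orthogonal matrix, and $H_{k0}=K^{-1/2}$ for all $k$. The *ports* of the link are
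$$v_k(s)=\sum_{i=0}^{K-1}H_{ki}\,u_i(s),\qquad0\le k<K .$$

**Step 4: nodes.** Every port is assigned to exactly one *node*. A node consists of four orthonormal vectors $z_1(s),\dots,z_4(s)$.

A *double node from $\ell$ to $\ell'$* takes a port $v$ of $\ell$, a port $v'$ of $\ell'$, and two new coordinate vectors $e,e'$ outside all blocks. Its vectors are
$$v(s),\quad v'(rs),\quad e,\quad e',\qquad\text{where } r=n(\ell')/n(\ell).$$
We place one double node from the root to each large link, and one from $\ell_{j,i-1}$ to $\ell_{j,i}$ for all $j$ and $i$. The two links of such a node have no common block, so its vectors are orthonormal. The root has enough ports because $\binom w2+w\le w^2$.

Each remaining port $v$ forms a *single node*, consisting of $v(s)$ and three new coordinate vectors. For each $j$, one single node of $\ell_{j,w-3}$ is designated the *test node* of clause $j$.

Let $S$ be a $4\times4$ Hadamard matrix. Each node gives four curves
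$$\frac{\lambda(s)}2\sum_{b=1}^4S_{ab}\,z_b(s),\qquad a=1,\dots,4, \tag{5}$$
where $\lambda=1-\psi_j$ at the test node of clause $j$, and $\lambda=1$ at all other nodes.

The model consists of the filler curves and the node curves, and $p$ is the total number of coordinates. There is one filler curve for each main coordinate and one port for each auxiliary coordinate. Hence there are exactly $p$ curves.

There are at most $w^2$ small links, each with $w^{10}$ main coordinates, and at most $w^{10}$ ports. Thus
$$w^{13}\le p\le w^{13}+w^{12}+4w^{10}.$$
Ports and filler curves have degree at most $2tp$. The whole model is computable in time polynomial in $w$ and $L$.

### 3.2 Optimal designs

*Proof of Proposition 2(b).* Let $y$ encode a satisfying assignment, and put $s_0=2\pi y/Q$. Give each link $\ell$ the argument $n(\ell)s_0$. Links that share a block receive the same argument, and we evaluate the filler curves of the block there. We evaluate the curves of each node at the argument of its first, or only, link. The test factors equal $1$, since $\psi_j(n_js_0)=0$.

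The columns of the matrices $O_E$, together with the new coordinate vectors of Step 4, form an orthonormal basis. Steps 3 and 4 apply orthogonal transformations to disjoint groups of basis vectors. The $p$ chosen regressor vectors are therefore orthonormal, and equal weights give $I_p/p$. ∎

*Proof of Proposition 2(a).* Choose a zero $\theta_j$ of each $\psi_j$. For $0\le i\le w-3$, let $\sigma_{j,i}$ be the uniform distribution on
$$\{s:\ (n_j/n(\ell_{j,i}))\,s=\theta_j\}\subset\mathbb T .$$
The map $s\mapsto rs$ of the corresponding double node sends $\sigma_{j,i-1}$ to $\sigma_{j,i}$.

Assign $\sigma_{j,i}$ to the link $\ell_{j,i}$ for $i\ge1$. Assign normalized Lebesgue measure to the root and to the large links. Put on each filler curve the measure of the links of its block, and on each node curve the measure of the first, or only, link of the node. There is one exception: the node from $\ell_0$ to $\ell_{j,1}$ receives $\sigma_{j,0}$.

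The measure $\sigma_{j,0}$ agrees with Lebesgue measure on trigonometric polynomials of degree less than $n_j$. For large $w$ we have $n_j\ge2^{w-3}>4tp$. The exception therefore does not change $\int vv^\top$ for any port $v$ of the root.

Now sum the integrals of $F_iF_i^\top$ over all curves. Orthogonality of $S/2$, then of $H$, then of the $O_E(s)$ shows that the sum is $I_p$. The total mass is $p$, and normalization gives the required design. ∎

### 3.3 A lower bound on the support

For a multiset $Z$ of $t$ points of $\mathbb T$, put
$$P_Z(s)=\prod_{\zeta\in Z}|e^{\mathrm is}-e^{\mathrm i\zeta}|^2 .$$
This polynomial has degree $t$ and $\|P_Z\|_A\le4^t$. The next lemma is a stable form of the uniqueness of atomic measures. Its bounds are linear in the error, which is what allows us to apply it along a chain.

**Lemma 2.** *Let $\nu,\nu'$ be finite positive measures on $\mathbb T$. Suppose that $|\hat\nu(k)-\hat\nu'(k)|\le\alpha$ for $|k|\le t$, and that $\int P_Z\,d\nu\le\alpha$. Then $\int P_Z\,d\nu'\le(1+4^t)\alpha$. Moreover, for every $D\ge t$,*
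$$|\hat\nu(k)-\hat\nu'(k)|\le3(4D)^{2t}\alpha,\qquad|k|\le D .$$

*Proof.* The first claim follows from the bound on $\|P_Z\|_A$.

For the second, take $0\le k\le D$ and put $n=k+t\le2D$. Interpolate $X^n$ at the points $e^{\mathrm i\zeta}$, $\zeta\in Z$, each counted twice. A divided difference of order $j$ of $X^n$ is a sum of $\binom nj$ monomials in its nodes. On the unit circle it therefore has modulus at most $(2D)^j$.

Newton's formula, evaluated at $X=e^{\mathrm is}$ and divided by $X^t$, gives a trigonometric polynomial $T$ of degree at most $t$ with
$$\|T\|_A\le\sum_{j<2t}(4D)^j\le(4D)^{2t},\qquad|e^{\mathrm iks}-T(s)|\le(2D)^{2t}P_Z(s).$$
Hence
$$|\hat\nu(k)-\hat\nu'(k)|\le(4D)^{2t}\alpha+(2D)^{2t}(2+4^t)\alpha\le 3(4D)^{2t}\alpha .$$
Negative $k$ follow by conjugation. ∎

*Proof of Proposition 2(c).* Write $A\lesssim B$ when $A\le2^{w^C}B$ for an absolute constant $C$. Such constants do not depend on $L$. We take $L$ large enough that $\eta\le 1/(2p)$. Let the formula be unsatisfiable, and let $\xi$ have fewer than $N_w$ points, with $\|M(\xi)-I_p/p\|\le\eta^3$.

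*(i) Measures attached to nodes and ports.* For a node, let $\xi_1,\dots,\xi_4$ be the restrictions of $\xi$ to its four circles, and define
$$\nu=\tfrac14\,\lambda^2\,(\xi_1+\dots+\xi_4).$$
The diagonal entry of $M(\xi)$ at a new coordinate of this node equals $\nu(\mathbb T)$. Therefore
$$\nu(\mathbb T)\ge1/(2p). \tag{6}$$
On the curves of the test node of clause $j$, we have $\psi_j\le1-\lambda^2=1-|F_i|^2$. The measure of this node thus satisfies
$$\int\psi_j\,d\nu\le1-\operatorname{trace}M(\xi)\le p\eta^3 . \tag{7}$$
If a port occurs in its node as $v(rs)$, its *port measure* is the image of $\nu$ under $s\mapsto rs$.

*(ii) Port measures of one link have nearly the same low frequencies.* Fix a link $\ell$, with port measures $\nu_0,\dots,\nu_{K-1}$.

The only curves that meet both blocks of $\ell$ are those of nodes holding a port of $\ell$. Indeed, a filler curve lies in a single block, and small links have blocks of their own. A node meets the blocks of the large links through at most one port, and distinct large links use distinct pairs of blocks.

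For $1\le i<K$, consider the submatrix of $M(\xi)$ whose rows are the main coordinates of the first block and whose columns are the $i$-th group of main coordinates of the second. Its norm is at most $\eta^3$. By (5), it is the corresponding submatrix of $\sum_k\int v_kv_k^\top\,d\nu_k$. By (4), it equals
$$\eta^2K^{-1/2}\sum_kH_{ki}\int c_g(s)\,c_h(gs)^\top\,\nu_k(ds)$$
up to an error of norm $\lesssim\eta^3$. Now (3) gives
$$\Big|\sum_kH_{ki}\,\hat\nu_k(n)\Big|\lesssim\eta,\qquad1\le i<K,\quad|n|\le t .$$
Columns $1,\dots,K-1$ of $H$ form an orthonormal basis of the vectors with zero sum. It follows that
$$|\hat\nu_k(n)-\hat\nu_{k'}(n)|\lesssim\eta\qquad\text{for all }k,k'\text{ and }|n|\le t. \tag{8}$$

*(iii) One sparse node controls the root and all chains.* The large links have $\binom w2(w^8-1)$ single nodes in total, and $N_w$ is $t+1$ times this number. The measure of one of these nodes is therefore supported in a multiset $Z$ of $t$ points.

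We claim that
$$\int P_{n(\ell)Z}\,d\nu'\lesssim\eta \tag{9}$$
for every port measure $\nu'$ of every small link $\ell$.

At the sparse node, the integral of $P_Z$ is zero. By (8) and the first part of Lemma 2, a bound of the form (9) passes from one port of a link to all its ports. It passes from the large link to the root, because the two ports of the node joining them have the same measure. It passes from $\ell_{j,i-1}$ to $\ell_{j,i}$, because for every multiset $Y$ of $t$ points
$$P_{rY}(rs)\le r^{2t}P_Y(s).$$
Any small link is reached in $O(w)$ such steps, each costing a factor at most $2^{w^{O(1)}}$. This proves (9).

*(iv) High frequencies.* Apply Lemma 2 with $D=Q$, noting that $t\le Q\le w^{2w}$ for large $w$. On every small link, (8) then extends to all $|n|\le Q$.

For clause $j$ and $\ell=\ell_{j,i}$, define
$$\varphi_i(s)=\psi_j\big((n_j/n(\ell))\,s\big).$$
Its degree is at most $Q$ and $\|\varphi_i\|_A\le1$. Its integrals against any two port measures of $\ell$ thus differ by $\lesssim\eta$.

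At the double node from $\ell_{j,i-1}$ to $\ell_{j,i}$ we have $\varphi_i(rs)=\varphi_{i-1}(s)$, so the two corresponding integrals are equal. Starting from (7) and going back along the chain, we obtain
$$\int\psi_j(n_js)\,\nu_*(ds)\lesssim\eta\qquad(j=1,\dots,w),$$
where $\nu_*$ is one fixed port measure of the root.

Summing over $j$ and using (2) and (6) gives $1\le2^{w^C}\eta$ for an absolute integer $C$. This is false when $L=w^{C+1}$, which is our choice of $L$. ∎

### 3.4 From curves to an interval and a square

Throughout this section $F_1,\dots,F_p$ and $\tau$ come from Proposition 2, with $w$ so large that $N_w\ge(1/4-\delta)p^2$. For the lower bounds it suffices to consider finitely supported designs.

*Proof of Theorem 1.* Put $\varepsilon=\tau^2/64$ and $\rho=\varepsilon/(4p)$. We construct a polynomial map $f$ with $|f|\le1$ on $[-1,1]$ and the following two properties:

- (A) every $F_j(s)$ is within $\rho$ of some $f(x)$;
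- (B) every $f(x)$ is within $\rho$ of $\kappa F_j(s)$, for some $j$, $s$ and $\kappa\in[0,1]$.

Let $b=1/(2p)$, $x_j=-1+(2j-1)/p$ and $\rho'=\rho/(5p)$. Define
$$q_j(x)=\frac12+\frac{2b^2-(x-x_j)^2}{8},\qquad L_j=\sum_{k\ge J/2}\binom Jk\,q_j^k\,(1-q_j)^{J-k}.$$
Both polynomials take values in $[0,1]$ on $[-1,1]$. Choose an integer $J\ge32b^{-4}\log(1/\rho')$ of that order. Hoeffding's inequality gives
$$L_j(x)\ge1-\rho'\ \text{ if }|x-x_j|\le b,\qquad L_j(x)\le\rho'\ \text{ if }|x-x_j|\ge2b .$$

Let $T_j$ be a Taylor polynomial at $0$ that approximates $F_j(7px)$ within $\rho'$ on $[-1,1]$. It has rational coefficients, and degree $O(p\deg F_j+\log(1/\rho'))$ suffices. Set
$$f=(1+2p\rho')^{-1}\sum_jL_jT_j .$$

For any $x$, let $x_j$ be a nearest centre. All other centres are at distance at least $2b$, so $\sum_iL_i(x)T_i(x)$ is within $2p\rho'$ of $L_j(x)F_j(7px)$. Hence $|f(x)|\le1$, and $f(x)$ is within $4p\rho'$ of $L_j(x)F_j(7px)$. This gives (B). It also gives (A), since $7px$ covers a full period when $|x-x_j|\le b$. The construction takes polynomial time.

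By (A), a finitely supported design of the curve model with matrix $I_p/p$ yields a design on $[-1,1]$ with no more points and
$$\lambda_{\min}(M)\ge1/p-2\rho=(1-\varepsilon/2)/p .$$
Proposition 2(a), Carathéodory's theorem and (1) place the optimal criterion value in $[(1-\varepsilon/2)/p,\,1/p]$. If the formula is satisfiable, Proposition 2(b) gives $N(\varepsilon)=p$.

Suppose now that the formula is unsatisfiable, and let $\xi$ have efficiency at least $1-\varepsilon$. Then Lemma 1 applies with $2\varepsilon$. Replace each support point $x$ by a point $(j,s)$ given by (B), and call the resulting design $\xi'$. We have
$$\|f(x)f(x)^\top-F_j(s)F_j(s)^\top\|\le2\rho+1-\kappa^2|F_j(s)|^2\le4\rho+1-|f(x)|^2 .$$
Therefore
$$\|M(\xi')-I_p/p\|\le4\rho+2\varepsilon+3\sqrt{2\varepsilon}\le8\sqrt\varepsilon=\tau .$$
By Proposition 2(c), $\xi'$ has at least $N_w$ points, and so has $\xi$. ∎

*Proof of Theorem 2.* We place the curves exactly on concentric circles, with radii $\varrho_j=3/4+j/(4p)$. Put $u_j=\varrho_j^2$, so that $|u_i-u_j|\ge1/(4p)$ for $i\ne j$. For $u\in[0,2]$ and $J=64p^2$, define
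$$q_j(u)=1-\frac{(u-u_j)^2}4,\qquad b_{ij}(u)=\frac{1-q_i(u)^J}{1-q_i(u_j)^J}\quad(i\neq j),\qquad B_j=q_j\prod_{i\ne j}b_{ij}(2-b_{ij}).$$
Since $q_i(u_j)^J\le e^{-1}$, we have $0\le b_{ij}\le2$. Thus $0\le B_j\le q_j$, $B_j(u_j)=1$, and $B_j(u_i)=0$ for $i\ne j$.

The non-negative polynomials $L_j=B_j\prod_{i<j}(1-B_i)$ have the same values as $B_j$ at $u_1,\dots,u_p$, and
$$\sum_jL_j(u)=1-\prod_j(1-B_j(u))\le1-\prod_j\frac{(u-u_j)^2}4. \tag{10}$$

Let $\tilde F_j$ be the harmonic extension of $F_j$ to the unit disc. It is a polynomial with rational coefficients, and $|\tilde F_j|\le1$ on the disc. The map
$$y_j(x)=\frac{x}{2\varrho_j}\Big(3-\frac{|x|^2}{u_j}\Big)$$
sends the square into the unit disc, because $|a(3-a^2)|\le2$ for $0\le a\le2$. It equals $x/\varrho_j$ on the $j$-th circle. Define
$$f(x)=\sum_jL_j(|x|^2)\,\tilde F_j(y_j(x)).$$
Then $|f|\le1$ and $f(\varrho_j\cos s,\varrho_j\sin s)=F_j(s)$. By Proposition 2(a) and (b), the optimal matrix is $I_p/p$, and $N(0)=p$ if the formula is satisfiable.

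Let $\Delta(x)$ be the distance from $x$ to the union of the circles. As $\big||x|^2-u_j\big|\ge3\Delta(x)/4$ for every $j$, (10) gives
$$\Delta(x)\le3\,(1-|f(x)|^2)^{1/(2p)}.$$
Let $n=\deg f$. By Markov's inequality for derivatives, $f$ is $2n^2$-Lipschitz on the square. Put $\varepsilon=(\tau/(15n^2))^{2p}$, a number with polynomially many bits.

Given $\xi$ with efficiency at least $1-\varepsilon$, move each support point to a nearest point of the circles. This gives a design $\xi'$ of the curve model. Lemma 1 and Jensen's inequality yield
$$\|M(\xi')-I_p/p\|\le4n^2\int\Delta\,d\xi+3\sqrt\varepsilon\le15n^2\varepsilon^{1/(2p)}=\tau .$$
If the formula is unsatisfiable, Proposition 2(c) gives $N(\varepsilon)\ge N_w$. ∎

## 4 Examples attaining both extreme support sizes

### 4.1 Incomplete orthonormal bases

The projectors on the vectors of an orthonormal basis sum to $I_p$. We show that, once one vector is removed from each of several generic bases, the remaining projectors are as independent as the dimension permits. Let $\mathbb S_p$ denote the $m$-dimensional space of symmetric matrices.

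**Lemma 3.** *Let $V\subset\mathbb S_p$ be a subspace of codimension $c$. For all $O=(o_1,\dots,o_p)$ in a dense open subset of $SO(p)$, any $\min(c,p-1)$ of the matrices $o_io_i^\top$ are linearly independent modulo $V$.*

*Proof.* Consider the linear map
$$T_O:V^\perp\to\mathbb R^p,\qquad T_OA=(o_i^\top Ao_i)_{i\le p}.$$
Independence of projectors modulo $V$ is independence of the corresponding rows of $T_O$.

The manifold $SO(p)$ is connected and analytic. Hence, on a dense open set, every set of rows has its largest possible rank. We may permute the columns of $O$, changing one sign if necessary, so this rank depends only on the number of rows. Fix $O$ in the dense open set and let $r=\operatorname{rank}T_O$. Then any $r$ rows are independent.

Suppose that $r<\min(c,p-1)$, and take $A\ne0$ in the kernel of $T_O$. Given $i\ne j$, choose $r+1$ rows including row $i$ but not row $j$. They satisfy a linear relation in which no coefficient vanishes. We obtain $b\in\mathbb R^p$ with $b^\top T_O=0$, $b_i\ne0$ and $b_j=0$.

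Rotate the columns $o_i,o_j$ through an angle $\theta$, obtaining $O(\theta)$. The rank of $T_{O(\theta)}$ never exceeds $r$, which forces
$$0=\frac d{d\theta}\,b^\top T_{O(\theta)}A\,\Big|_{\theta=0}=2(b_i-b_j)\,o_i^\top Ao_j .$$
Otherwise, bordering a nonsingular $r\times r$ submatrix of $T_O$ by the directions $b$ and $A$ would give a minor of order $r+1$ with nonzero derivative.

Thus all off-diagonal entries of $O^\top AO$ vanish. Its diagonal is $T_OA=0$. This contradicts $A\ne0$. ∎

### 4.2 Proof of Theorem 3

Here $p$ is fixed, and constants may depend on it.

*The model.* An instance of the NP-complete problem Subset Sum consists of positive integers $a_1,\dots,a_n,b$, and asks whether $\sum k_ia_i=b$ for some $k\in\{0,1\}^n$. Put $W=1+b+\sum a_i$ and $Y=2^{n+1}W$. Define knot groups in $[0,Y)$ by
$$Z_1=\Big\{\sum_{i=1}^nk_i(2^iW+a_i)\Big\},\qquad Z_2=\dots=Z_p=\Big\{b+\sum_{i=1}^nk_i2^iW\Big\}.$$
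Comparing quotients and remainders modulo $W$ shows that they have a common element exactly when the instance has a solution.

Let $A(z)=\sum_{k=0}^{m-2}A_kz^k$, with skew-symmetric matrices $A_k$ to be chosen, and let
$$O(z)=(I_p-A(z))(I_p+A(z))^{-1}\in SO(p).$$
This matrix has no real poles. On the group $iY+Z_i$, set $f(iY+z)=O(z)e_i$. We give this knot the label $(z,i)$.

We add $m$ single knots to ensure that $I_p/p$ is attainable. Identify $\mathbb R^p$ isometrically with the zero-sum hyperplane of $\mathbb R^{p+1}$, and consider the $m$ unit vectors $(e_i-e_j)/\sqrt2$, $i<j$. Their projectors average to $I_p/p$. They are linearly independent, as their off-diagonal entries in $\mathbb R^{p+1}$ show.

For all sufficiently close unit vectors $\beta_1,\dots,\beta_m$, the matrix $I_p/p$ is therefore a positive combination of the $\beta_\alpha\beta_\alpha^\top$. Taking traces shows that the weights sum to one. Write $\beta_\alpha$ in stereographic coordinates as $c_\alpha+y_\alpha$. The rational centres $c_\alpha\in\mathbb Q^{p-1}$ are fixed so that every sufficiently small $y_\alpha$ is admissible. Set $f((p+1)Y+\alpha)=\beta_\alpha$.

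All knot vectors have norm one, so $|f|\le1$ and the optimal matrix is $I_p/p$. If the instance has a solution, the knots $(z,1),\dots,(z,p)$ at a common element $z$ give an orthonormal basis. Then $N(0)=p$.

*Choice of the parameters.* Suppose that the instance has no solution, so that each $z$ occurs in at most $p-1$ labels. Fix any $m-1$ distinct knots. We first show that, for some real values of the $A_k$ and $y_\alpha$, their projectors form a basis of $\mathbb S_p$ together with $I_p$.

Start with $V=\mathbb RI_p$ and treat the distinct values of $z$ in turn. For each, Lemma 3 provides an orthogonal matrix whose required columns have projectors independent modulo $V$. Add these projectors to $V$. The matrices may be taken to be Cayley transforms, which form a dense open subset of $SO(p)$. At most $m-1$ values of $z$ occur, so $A(z)$ can interpolate all these choices. Finally choose the required $\beta_\alpha$ one at a time, using the fact that rank-one projectors span $\mathbb S_p$.

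After clearing denominators, the determinant expressing this independence is thus a nonzero polynomial with integer coefficients. Its variables $X_1,\dots,X_q$ are the free entries of the $A_k$ and $y_\alpha$. Uniformly over all choices of knots, $q$ is constant, the degree is less than a constant $D$, and the coefficients are bounded in modulus by $Y^C$ for a constant integer $C$.

Take $T=Y^C+C_0$, with $C_0$ a sufficiently large integer constant, and set
$$X_i=T^{-D^{i-1}},\qquad i=1,\dots,q .$$
Distinct monomials become distinct powers of $1/T$. A nonzero integer polynomial with all coefficients smaller than $T$ in modulus cannot vanish at $1/T$. This single choice therefore makes all the determinants nonzero. It has polynomially many bits, and it makes the $y_\alpha$ admissible.

*Choice of $\varepsilon$.* All knot vectors now have rational coordinates with polynomially many bits. The squared Frobenius distance from $I_p/p$ to the span of any $m-1$ knot projectors is a ratio of positive Gram determinants. We can thus compute $\tau=2^{-\mathrm{poly}}<1/p$ such that this distance exceeds $\tau$ in spectral norm whenever the instance has no solution. Put $\varepsilon=\tau^2/25$.

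Let $\xi$ have efficiency at least $1-\varepsilon$ and at most $m-1$ points. At each support point, write $f(x)=(1-\kappa)u+\kappa v$, with $u,v$ adjacent knot vectors and $0\le\kappa\le1/2$. Then
$$|f(x)-u|^2\le\kappa(1-\kappa)|u-v|^2=1-|f(x)|^2 .$$
Moving $x$ to the knot of $u$ gives a design $\xi'$ on at most $m-1$ knots. By Lemma 1 and Jensen's inequality,
$$\|M(\xi')-I_p/p\|\le2\sqrt\varepsilon+3\sqrt\varepsilon=\tau .$$
This is a contradiction. Hence $N(\varepsilon)=m$. ∎

**Remark 1.** Pronzato and Zhigljavsky (2014) measure accuracy by the maximal directional derivative. For $\log\det$, tolerance $p\varepsilon$ means
$$\max_xf(x)^\top M(\xi)^{-1}f(x)-p<p\varepsilon .$$
This condition implies D-efficiency at least $1-\varepsilon$. It also holds for all the $p$-point designs constructed above, since they satisfy $\lambda_{\min}(M)\ge(1-\varepsilon/2)/p$ and $|f|\le1$. The three hardness results therefore hold for that notion of accuracy as well.

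## 5 Conclusion

For D-optimality with polynomial regressors on an interval or a square, the best polynomial-time approximation factor for the minimal support is of order $p$, unless P = NP. For spline models, saving even one point on Carathéodory's bound is NP-hard, although a saturated optimal design may exist. Methods that guarantee smaller supports must use further structure of the model, such as the Chebyshev properties behind the de la Garza phenomenon.

Two questions remain.

(i) For polynomial models, our bounds $(1/4-o(1))p$ and $(p+1)/2$ differ by a factor of two. In our construction, each point on a curve has two free parameters, its position and its weight. We do not know the exact constant.

(ii) The reductions use exponentially small $\varepsilon$, and design spaces with exponentially many distinguishable points. They give no comparable bound when $1/\varepsilon$ is polynomial in $p$, or when the design space is an explicit finite list.

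## Appendix: Proof of Proposition 1

For a non-negative definite rational matrix $A$, a rational point maximizing $f^\top Af$ within $2^{-b}$ can be found in time polynomial in the input size and $b$. For polynomials in one or two variables, see Basu et al. (2006).

For a spline model, convexity along each segment shows that the maximum is attained at a knot. In each group, it suffices to examine the two extreme knots and those adjacent to a critical point of the corresponding rational function. The critical points are located by root isolation. The adjacent knots are found greedily, using $c_i>\sum_{i'<i}c_{i'}$.

Change coordinates so that the regressors at the $p$ given points are $e_1,\dots,e_p$. For a compact set $\mathscr Y\subset\mathscr X$ containing these points, put
$$\mathscr D(\mathscr Y)=\{A\succeq0:\ f(x)^\top Af(x)\le1\text{ for all }x\in\mathscr Y\}.$$
By the duality theorem for D-optimality (Pukelsheim, 1993), the optimal value of $\det^{1/p}M$ on $\mathscr Y$ is
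$$\Big(p\max_{A\in\mathscr D(\mathscr Y)}{\det}^{1/p}A\Big)^{-1}.$$
All these sets lie in $\{A:|A_{ij}|\le1\}$. They contain a common ball of radius $2^{-\mathrm{poly}}$, because $|f|\le2^{\mathrm{poly}}$.

The maximization above is a weak separation oracle for $\mathscr D(\mathscr X)$. The ellipsoid method (Grötschel et al., 1988) therefore maximizes $\det^{1/p}A$ to any prescribed relative accuracy in polynomial time. Let $\mathscr Y$ consist of the initial points and the polynomially many points returned by the oracle. Every oracle answer is also valid for $\mathscr D(\mathscr Y)$, so the output is nearly optimal for both problems. With a suitable accuracy, the optimal design on $\mathscr Y$ has efficiency at least $1-\varepsilon/2$ on $\mathscr X$. Solving this finite convex problem approximately gives efficiency at least $1-\varepsilon$.

If the resulting design has more than $m$ points, there is a nontrivial relation $\sum_ib_if(x_i)f(x_i)^\top=0$, which we may take with $\sum_i b_i\ge0$. Subtract a multiple of $(b_i)$ from the weights until one of them vanishes. The matrix is unchanged and the total weight does not increase, so normalization does not reduce the efficiency. Repeating this operation leaves at most $m$ points. ∎
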